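# The semi-orthogonal anytime code with finitely many correlations or bits per slot: the cutoff rate is a hard limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahai's repeated pulse position modulation streams bits over the infinite bandwidth AWGN channel at every rate $R$ below the capacity $C_\infty$, with an error probability exponentially small in the delay. Its decoder reads exponentially many dimensions per slot. We ask what this code can deliver when access to the received signal is limited and computation is free. Two receivers are considered. One may take $\Lambda$ arbitrary adaptive correlations per slot. The other is an array of antennas, each strictly below the Shannon limit, that may exchange $\Lambda$ bits per slot. For both, if $R\ge C_\infty/2$, then at any fixed $\Lambda$ and delay the late bits are asymptotically no better than guesses. If $R<C_\infty/2$, the best error probability at delay $d$ is within constant factors of $\Lambda^{1-C_\infty/R}d^{\,2-C_\infty/R}$, provided $\Lambda$ is large and $d$ exceeds a multiple of $\log\Lambda$. We close with arrays in which some antennas can decode alone. If no antenna has capacity above $4R$, the best delay exponent over finite links is the sum of the single-antenna exponents.

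## I. Introduction

Orthogonal signaling reaches capacity by spending dimensions freely, and the receiver pays for each dimension with a matched filter. The streaming code of [1] is an extreme case, since its $n$-th slot has $2^n$ dimensions. That paper observes that feedback can keep most of the transmitted energy at low frequencies, while the decoder still depends on the noise at all of them. How much of the received signal does a decoder really have to look at?

The answer is governed by $C_\infty/2$, the cutoff rate of the channel. This number is usually understood as a limitation of one family of algorithms, the sequential decoders [6]. For the semi-orthogonal code, it turns out to limit receivers of unbounded computing power.

### A. Model and review of the code

Independent fair bits $B_1,B_2,\ldots$ arrive one per slot. Slot $n$ is divided into $2^n$ sub-slots, which we identify with the nodes $v\in\{0,1\}^n$ at depth $|v|=n$ of the binary tree. The encoder puts its energy into the sub-slot $B_1^n$.

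We allow $k\ge1$ receiving antennas. Antenna $j$ has $E_b/N_0=c_j>0$, and its normalized matched-filter outputs are
$$Y_j(v)=\sqrt{2c_j}\,\mathbf 1\{v=B_1^{|v|}\}+N_j(v),\tag{1}$$
where the $N_j(v)$ are independent standard Gaussians. Noise orthogonal to all the pulses is independent of (1), and we count it as part of the receiver's own randomness. Put
$$c=\sum_j c_j,\qquad r=\ln2,\qquad \rho=\frac cr-1=\frac{C_\infty}{R}-1 .$$
Here $C_\infty$ is the capacity with all antennas combined coherently.

By [1], unrestricted ML decoding with a delay of $d$ slots has bit error probability at most $K e^{-dE(c)}$ when $c>r$, where
$$E(c)=\begin{cases}0,&c\le r,\\ (\sqrt c-\sqrt r)^2,& r<c\le4r,\\ c/2-r,&c>4r.\end{cases}$$
Throughout, $K$ denotes a positive constant that depends only on $c_1,\ldots,c_k$ and may change from line to line.

### B. Receivers with finite access

After slot $n$ comes *round* $n$, in which the receiver has an integer budget $\Lambda\ge1$. Unused budget is not carried over. Storage, computation and randomization are unlimited.

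- A **correlator receiver** has $k=1$. In each round it may correlate the waveform received so far with $\Lambda$ templates. The templates are arbitrary, each may depend on all earlier results, and the results are exact real numbers. The receiver learns nothing else about the waveform.
- In an **array**, each antenna knows its own waveform completely. In each round the antennas may broadcast $\Lambda$ bits in total, interactively. The bits already sent determine who speaks next. A designated antenna makes the decisions from its own waveform and the broadcasts. The array is **weak** if $c_j<r$ for all $j$.

The estimate $\hat B_i$ is due after round $i+d$. Write $P_e(i,d)=P(\hat B_i\ne B_i)$. Let $P^*(\Lambda,d)$ be the infimum of $\sup_iP_e(i,d)$ over receivers of the given kind, which may be designed for the given $d$.

Theorems 3.1 and 4.1 show that, for correlator receivers and for weak arrays,
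$$P^*(\Lambda,d)=\tfrac12\quad\text{for all }\Lambda,d,\qquad\text{if }c\le2\ln2,\tag{2}$$
$$K^{-1}\Lambda^{-\rho}d^{1-\rho}\le P^*(\Lambda,d)\le K\Lambda^{-\rho}d^{1-\rho},\qquad\text{if }c>2\ln2,\tag{3}$$
where (3) requires $\Lambda\ge K$ and $d\ge K\ln(2\Lambda)$. So the energy threshold moves from $-1.59$ dB to $1.42$ dB, however large the finite budget is. Above the new threshold, the exponential decay with delay becomes a power law.

### C. Earlier work

The Pareto law for the work of sequential decoding is classical. Upper bounds are due to Savage [4] and Jelinek [5], and lower bounds to Jacobs and Berlekamp [2] and Arıkan [3]. The lower bounds concern decoders that search the tree by visiting or guessing nodes. They do not cover a receiver that correlates against superpositions of many paths. Nor do they cover an antenna that processes its entire tree before speaking.

With one antenna, (1) is the planted path model of Arias-Castro, Candès, Helgason and Zeitouni [7], who found its detection threshold under unrestricted access. Pemantle [8] proved query lower bounds for finding good paths in a tree with nothing planted. Our bound for correlators uses the divergence argument for adaptive sensing from [9].

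Braverman et al. [10] and Dagan and Shamir [11] proved communication lower bounds that are essentially linear in the number of candidate hypotheses. Their parties are independent given the candidate and have bounded or truncated likelihood ratios. Here the antennas remain dependent given a candidate prefix, through its unknown continuation, and the likelihood ratio of a whole path is unbounded. Lemma 4.1 is designed for this situation. Cooperating decoders have also been studied with the code chosen to suit the links, for example in [12].

To our knowledge, (2) and (3) have not appeared before.

## II. The stack receiver

Assume $c>r$ in this section.

### A. The metric

The Fano metric of a node is
$$S(v)=\sum_{u}\Big(\sum_j\sqrt{2c_j}\,Y_j(u)-c-r\Big),$$
where $u$ runs over the non-root ancestors of $v$, including $v$. Thus $e^{S(v)}$ is the prior probability of $v$ times its likelihood ratio against pure noise. Write $S_t=S(B_1^t)$.

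An increment $X$ off the true path has law $\mathcal N(-c-r,2c)$. An increment $X'$ on it has law $\mathcal N(c-r,2c)$. Hence
$$2\mathbb Ee^{zX}=e^{\psi(z)},\qquad \mathbb Ee^{-zX'}=e^{\psi(1-z)},\qquad\psi(z)=(z-1)(cz-r).\tag{4}$$
Put $s=r/c$ and $\gamma=1-s=\rho s$. Since $\psi(s)=0$, the sequence $e^{-\gamma S_t}$ is a martingale, and so
$$P\big(\min_t S_t\le-h\big)\le e^{-\gamma h}.\tag{5}$$

We use two other standard facts.

- *Renewal bound.* A Gaussian random walk with nonzero drift spends a bounded expected time in any unit interval, uniformly over intervals.
- *Kahane–Peyrière theorem* [13]. Put i.i.d. weights $V\ge0$ with mean one on the non-root nodes. Let $W_n$ be the average, over nodes of depth $n$, of the product of the weights along the path. If $p>1$ and $\mathbb EV^p<2^{p-1}$, then $\sup_n\mathbb EW_n^p<\infty$.

### B. Running the search within the budget

We use the stack algorithm of Zigangirov and Jelinek [14]. The stack initially holds the root. Its *top* is the node with the largest working metric $\tilde S$, with ties broken by a fixed rule. To *expand* the top is to find $\tilde S$ for its two children and then replace it by them.

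A correlator receiver takes $\tilde S=S$ and pays two correlations per expansion.

An array must quantize, and rounding errors must not accumulate along a path. Let $Z_j(v)=\sqrt{2c_j}\sum_uY_j(u)$, summed over the same ancestors as before. For each new child $v$, antenna $j$ broadcasts the integer $\lfloor Z_j(v)\rfloor-\lfloor Z_j(\text{parent of }v)\rfloor$ in signed unary. This takes at most $\sqrt{2c_j}|Y_j(v)|+3$ bits. Every antenna then knows
$$\tilde S(v)=\sum_j\lfloor Z_j(v)\rfloor-(c+r)|v| .$$
For both receivers, $S-k\le\tilde S\le S$.

In round $n$ the search runs until the budget is spent or the top has depth $n$. An expansion may extend over several rounds. The timing does not affect the order of expansions. The estimate $\hat B_i$ is the $i$-th bit of the top after round $i+d$, or zero if the top is too short. This receiver serves all delays at once.

The *class* $t(v)$ of a node is the length of its common prefix with $B$.

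**Lemma 2.1.** *The stack always contains exactly one true node $B_1^f$, and $f$ never decreases. The top $v$ satisfies $t(v)\le f$ and $S(v)\ge S_f-k$.*

*Proof.* Every infinite path passes through exactly one node of the stack. A node of class greater than $f$ would lie strictly below $B_1^f$, so it is not on the stack. Finally, $S(v)\ge\tilde S(v)\ge\tilde S(B_1^f)\ge S_f-k$. ∎

## III. Analysis of achievable $P_e$ with delay

In this section $c>2r$, so $\rho>1$. The individual $c_j$ are unrestricted. We condition on $B$ and put $p=\rho+\frac12$. Then $s<ps<1$ and $ps>\gamma$.

### A. Work in one wrong subtree

**Lemma 3.1.** *In a tree of pure noise, let $N(x)=\#\{v:S(v)\ge-x\}$. Then $\|N(x)\|_p\le Ke^{sx}$ for $x\ge0$.*

*Proof.* The martingale $M_n=\sum_{|v|=n}e^{sS(v)}$ has weights $V=2e^{sX}$, and $\mathbb EV^p=2^{p-1}e^{\psi(ps)}<2^{p-1}$. It therefore converges in $L^p$ to a limit $M_\infty$.

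Tilting each increment by $V$ gives a Gaussian walk $S'$ with drift $r-c\neq0$. By the renewal bound, for every real $x$,
$$\mathbb EN(x)=\sum_{n\ge0}\mathbb E\big[e^{-sS'_n};S'_n\ge-x\big]\le Ke^{sx}.$$
Let $A_n$ count the nodes of depth at most $n$ with $S\ge-x$, and let $A_{-1}=0$. Let $\mathcal H_n$ be generated by the noise to depth $n$. Applying the last bound at each node of depth $n$ gives
$$\mathbb E[A_\infty-A_{n-1}\mid\mathcal H_n]\le Ke^{sx}M_n=\mathbb E[Z\mid\mathcal H_n],\qquad Z=Ke^{sx}M_\infty .$$
Garsia's lemma [15] says that an adapted nondecreasing process satisfying this inequality for all $n\geq 0$ has $\|A_\infty\|_p\le p\|Z\|_p$. ∎

### B. Work in consecutive subtrees

One dip of the true metric makes many neighboring subtrees expensive together. The next lemma shows that this dependence costs only a constant factor.

**Lemma 3.2.** *There is a constant $K_1$ with the following property. Let $I$ be an interval of $n$ classes and let $x\ge1$. The total budget ever spent expanding nodes with class in $I$ exceeds $K_1(n+x)$ with probability at most $Knx^{-\rho}$.*

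*Proof.* Let $\Delta_t=S_t-\min_{t'\ge t}S_{t'}$. Let $U_t\ge1$ be the number of nodes of class $t$ with $S(v)\ge S_t-\Delta_t-k$. By Lemma 2.1, only these nodes can be expanded. Define the *level* of $t$ as
$$J_t=\big\lfloor\max(\Delta_t,\ s^{-1}\ln U_t)\big\rfloor,$$
so that $U_t\le e^{s(J_t+1)}$.

Condition on the observations along the true path and in the other classes, and suppose $\lfloor\Delta_t\rfloor=g$. Then $J_t\ge g$. By Lemma 3.1 and Markov's inequality,
$$P(J_t=h\mid\cdots)\le Ke^{-ps(h-g)},\qquad h\ge g.\tag{6}$$
Together with (5) and $ps>\gamma$, this gives $P(J_t=h)\le Ke^{-\gamma h}$.

Now read the classes in decreasing order. Let $\mathcal G_t$ be generated by the true increments after depth $t$ and by the observations at wrong nodes of class at least $t$. Then $\Delta_t$ and $J_t$ are $\mathcal G_t$-measurable. For $u<t$,
$$\Delta_u=\max\Big\{\Delta_t-(S_t-S_u),\ \max_{u\le u'\le t}(S_u-S_{u'})\Big\}.$$
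If $\lfloor\Delta_u\rfloor=g$, then either $S_t-S_u$ lies in a unit interval determined by $\mathcal G_t$, or the second term is at least $g$. Consider the $b$ classes just before $t$. By the renewal bound and (5), the expected number of them with $\lfloor\Delta_u\rfloor=g$, given $\mathcal G_t$, is at most $K+be^{-\gamma g}$.

Fix $h$ and take $b=\lceil e^{\gamma h}\rceil$. By (6), the number $\nu$ of classes of level $h$ in this stretch satisfies
$$\mathbb E[\nu\mid\mathcal G_t]\le K\sum_{g\le h}e^{-ps(h-g)}(1+be^{-\gamma g})\le K_2,$$
where $K_2$ is an integer independent of $h$ and $t$.

We next use Khasminskii's argument. Apply Markov's inequality afresh each time $2K_2$ more such classes have been found. This gives $P(\nu\ge2K_2a\mid\mathcal G_t)\le2^{-a}$ for integers $a\geq0$. Hence there is a constant $\theta>0$ with $\mathbb E[e^{\theta(1+\nu)}\mid\mathcal G_t]\le e$.

Let $T_h$ be the number of classes of level $h$ in $I$, and let $\lambda_h=ne^{-\gamma h}$. Then $P(T_h>0)\le K\lambda_h$. After the first such class is found, the rest of $I$ is covered by at most $\lambda_h+1$ stretches. Therefore $\mathbb E[e^{\theta T_h};T_h>0]\le K\lambda_he^{\lambda_h+1}$, and
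$$P(\theta T_h>\lambda_h+z)\le K\lambda_he^{-z},\qquad z\ge0 .$$

Put $H=\lceil s^{-1}\ln x\rceil$. Require $T_h=0$ for all $h\ge H$, and $\theta T_h\le\lambda_h+2\gamma(H-h)$ for all $h<H$. These requirements fail with total probability at most $Kne^{-\gamma H}\le Knx^{-\rho}$. When they hold,
$$\sum_{t\in I}U_t\le\theta^{-1}\sum_{h<H}e^{s(h+1)}\big(ne^{-\gamma h}+2\gamma(H-h)\big)\le K(n+x),$$
because $\gamma>s$. This settles the correlator case.

For an array, list the expansions with class in $I$ in the order they are performed. The cost of each is bounded in terms of the observations at two children that no earlier step has used. It therefore has a bounded exponential moment given the past. By Chernoff's bound, the first $y$ of these expansions cost more than $Ky$ with probability at most $e^{-y}$. Take $y=\lceil K(n+x)\rceil$. ∎

### C. Dealing with the backlog

We first bound how far back the search can retreat. For integers $a<b$, let $\mathcal R(a,b)$ be the event that some node $v$ of class $t<a$ and some $t'\ge t$ satisfy
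$$\max(|v|,t')\ge b\qquad\text{and}\qquad S(v)\ge S_{t'}-k .$$
Put $\kappa=-\psi(\frac12)=(c-2r)/4>0$. By semi-orthogonality, the wrong and true increments after depth $t$ are independent. Use (4) at $z=\frac12$ and a union bound over the nodes of class $t$ and depth $t+\ell$. For given $t,\ell,t'$ this yields probability at most $e^{k/2}e^{-\kappa(\ell+t'-t)}$. Summing,
$$P(\mathcal R(a,b))\le Ke^{-\kappa(b-a)}.\tag{7}$$

Suppose that neither $\mathcal R(b-L,b)$ nor $\mathcal R(b-2L,b-L)$ occurs, and that at some moment the top has depth at least $b$. By Lemma 2.1 its class is at least $b-L$, so $f\ge b-L$ from then on. Applying Lemma 2.1 again,
$$\text{this top and all later tops have class at least } b-2L.\tag{8}$$

Call round $n$ *caught up* if it ends with a top of depth $n$. Round $0$ is caught up, and a round that is not caught up spends its whole budget. Let $n^*$ be the last caught-up round no later than $i+d$. Assume $d\ge3$ and put $L_0=\lfloor d/3\rfloor$.

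If $n^*\ge i+d-L_0$, use (8) with $b=i+d-L_0$ and $L=L_0$. Except with probability $Ke^{-\kappa L_0}$, the final top has class at least $i$, so $\hat B_i$ is correct.

Otherwise $L<i+d-n^*\le2L$ for some $L=2^aL_0$ with $a\ge0$. Use (8) with $b=i+d-2L$. Except with probability $Ke^{-\kappa L}$, all the work in rounds $n^*+1,\ldots,i+d$ is on classes in $[i+d-4L,\,i+d)$. This work costs more than $\Lambda L$. For $\Lambda\ge8K_1$, Lemma 3.2 with $n=4L$ and $x=\Lambda L/(2K_1)$ bounds the probability of that by $K\Lambda^{-\rho}L^{1-\rho}$.

Since $\rho>1$, these bounds can be summed over $a$. Enlarging $K$ covers $d<3$, and we have proved the following.

**Theorem 3.1.** *Let $c>2\ln2$ and $\Lambda\ge 8K_1$. The stack receiver, in either form, satisfies*
$$P_e(i,d)\le K\big(\Lambda^{-\rho}d^{1-\rho}+e^{-\kappa d/3}\big)\qquad\text{for all }i,d\ge1 .$$

For $d\ge K\ln(2\Lambda)$ the first term dominates up to a constant. This is the upper bound in (3).

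## IV. Lower bound on the error probability with delay

The converse has three steps.

1. If the true path could be below any of many comparably likely nodes, a small budget reveals almost nothing about later bits.
2. A dip in the true metric creates this situation, even for a genie that sees all antennas during the dip.
3. Dips that begin at different records of the metric can be added up.

### A. Many candidates hide the stream

An *antichain* is a set of nodes none of which is an ancestor of another.

**Lemma 4.1.** *Let $\mathcal L$ be a finite antichain of nodes of depth less than $i$. Suppose the true path passes through $v\in\mathcal L$ with probability $\pi(v)\le\pi_{\max}$ and then continues uniformly. Suppose the observations strictly below $\mathcal L$, down to depth $i+d$, follow (1), and that all other observations are fixed. Let $\hat B_i$ be computed from $m$ adaptive correlations, or be the last of $m$ bits broadcast by a weak array. Then*
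$$P(\hat B_i\ne B_i)\ge\tfrac12-K(m\pi_{\max})^\alpha,$$
*where $\alpha\in(0,\frac12]$ depends only on $c_1,\ldots,c_k$.*

*Proof.* Fix the receiver's randomness. Let $w$ be the true path to depth $i+d$, and let $\pi(w)$ be its law. Let $P_w$ be the law of the observations below $\mathcal L$ given $w$, and let $Q$ be their law under pure noise. The *transcript* is the list of correlation results or broadcast bits. Let $\delta_w$ be the total variation distance between its laws under $P_w$ and $Q$.

A transcript drawn under $Q$ guesses the uniform bit $w_i$ with probability $\frac12$. So it suffices to bound $\bar\delta=\sum_w\pi(w)\delta_w$.

*Correlators.* After removing the fixed observations and applying Gram–Schmidt, we may assume that the templates $\phi_1,\ldots,\phi_m$ are supported strictly below $\mathcal L$, are orthogonal, and have norm one or zero. Write $\phi(w)$ for the sum of $\phi$ along $w$. By the chain rule, the divergence of the transcript under $Q$ from that under $P_w$ is $c\sum_l\mathbb E_Q\phi_l(w)^2$.

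Let $w^{(a)}$ be the node of $w$ that lies $a$ steps below $\mathcal L$. Cauchy–Schwarz gives $\phi(w)^2\le\sum_{a\ge1}2^a\phi(w^{(a)})^2$. A given node $a$ steps below $\mathcal L$ lies on $w$ with probability at most $2^{-a}\pi_{\max}$. Hence
$$\sum_w\pi(w)\phi(w)^2\le\pi_{\max}\|\phi\|^2 .$$
The inequalities of Pinsker and Jensen give $\bar\delta\le\sqrt{cm\pi_{\max}/2}$.

*Arrays.* Choose $\beta\in(1,2]$ with $\beta\max_jc_j<r$, and put $\alpha=1-1/\beta$. The observations that produce a transcript $\sigma$ form a product set $A_1\times\cdots\times A_k$, with one factor per antenna. The antennas are independent under $Q$ and under each $P_w$. Thus
$$\frac{P_w(\sigma)}{Q(\sigma)}=\prod_jf_j(\sigma,w),\qquad f_j(\sigma,w)=\mathbb E_Q[L_j(w)\mid A_j],$$
where $L_j(w)$ is the likelihood ratio of $w$ at antenna $j$.

The product may be very large, but only its downward deviations are needed:
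$$\delta_w=\sum_\sigma Q(\sigma)\Big(1-\prod_jf_j\Big)_+\le\sum_\sigma Q(\sigma)\sum_j(1-f_j)_+ .\tag{9}$$

Fix $\sigma$ and $j$. For $v\in\mathcal L$, let $X_v$ be the sum of $\pi(w)L_j(w)$ over those $w$ through $v$ with $f_j(\sigma,w)<1$. This set of paths is deterministic once $\sigma$ is fixed. With $X=\sum_vX_v$,
$$\sum_w\pi(w)(1-f_j)_+=\mathbb E_QX-\mathbb E_Q[X\mid A_j].\tag{10}$$

Under $Q$ the $X_v$ are independent, because they involve disjoint subtrees. Also $0\le X_v\le\pi(v)W$, where $W$ is a Kahane–Peyrière average with weights $V=\exp(\sqrt{2c_j}N_j-c_j)$. These weights satisfy
$$\mathbb EV^\beta=e^{c_j\beta(\beta-1)}<2^{\beta-1}.$$
Therefore $\sum_v\mathbb E_QX_v^\beta\le K\pi_{\max}^{\beta-1}$, uniformly in the depth. This is the only place where weakness is used.

For $y\ge0$ we have $e^{-y}\le1-y+y^\beta$. So for every $\theta>0$,
$$\mathbb E_Qe^{\theta(\mathbb E_QX-X)}\le\exp\big(K\theta^\beta\pi_{\max}^{\beta-1}\big).$$
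Conditioning on $A_j$ multiplies this bound by at most $1/Q(A_j)$. By Jensen's inequality, $\theta$ times the quantity in (10) is at most
$$\ln\frac1{Q(A_j)}+K\theta^\beta\pi_{\max}^{\beta-1}.$$

Now sum over $j$, using $\prod_jQ(A_j)=Q(\sigma)$, and average over $\sigma$. The transcript has entropy at most $m\ln2$, so (9) gives
$$\theta\bar\delta\le m\ln2+K\theta^\beta\pi_{\max}^{\beta-1}.$$
Take $\theta=m^{1/\beta}\pi_{\max}^{-\alpha}$. ∎

### B. A dip creates many candidates

Assume for now that $c>r$.

**Lemma 4.2.** *There are constants $a_0\in(0,1]$ and $h_0$ such that the following holds for $h\ge h_0$. With probability at least $a_0e^{-\gamma h}$, the walk $S_t$ first leaves $[-h,0]$ through the bottom, and does so within $2h/(c-r)$ steps.*

*Proof.* Tilt by the martingale $e^{-\gamma S_t}$, which changes the drift to $-(c-r)$. The tilted walk stays nonpositive forever with some probability $u>0$. It falls below $-h$ within the allowed time with probability tending to one as $h\to\infty$.

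By the renewal bound, its first undershoot of $-h$ exceeds $b$ with probability at most $K\sum_{a\ge0}P(\text{tilted step}<-a-b)$. Fix $b$ to make this less than $u/4$. For large $h$, the required event with undershoot at most $b$ then has tilted probability at least $u/2$. Undoing the tilt costs a factor of at least $e^{-\gamma(h+b)}$. ∎

Fix $i$, $d$ and a small $\eta\in(0,1)$. For a starting depth $n=i-\ell$, define $m_n$ and $h_n$ by
$$m_n=2\Lambda(d+\ell),\qquad e^{sh_n}=m_n/\eta .$$
Then $m_n$ covers the budget of rounds $n+1,\ldots,i+d$ together with the decision itself. Taking $\eta$ small ensures $h_n\ge h_0$.

Let $D_n$ be the event that the walk $(S_t-S_n)_{t\ge n}$ first leaves $[-h_n,0]$ through the bottom, at a depth less than $i$. Put $\ell_0=\lceil K\ln(2\Lambda(d+1)/\eta)\rceil$. For $K$ large enough, $2h_n/(c-r)\le\ell-1$ whenever $\ell\ge\ell_0$. Lemma 4.2 then gives
$$q_n:=P(D_n)\ge a_0e^{-\gamma h_n}=a_0\Big(\frac{\eta}{2\Lambda(d+\ell)}\Big)^\rho=:g(\ell).\tag{11}$$

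Let $\mathcal F_n$ be generated by $B_1^n$, all observations to depth $n$, and the receiver's randomness. It is independent of $D_n$ and determines everything done in rounds up to $n$. Condition on it, and let $Q$ denote pure noise after slot $n$.

Consider the descendants of $B_1^n$ of depth less than $i$. Let $\mathcal L$ consist of those at which $S(\cdot)-S_n$ leaves $[-h_n,0]$ for the first time along their path, and leaves through the bottom. This is an antichain, and $D_n$ says that the true path passes through it. Put
$$W=\sum_{v\in\mathcal L}e^{S(v)-S_n}.$$

For a fixed antichain $\mathcal L_0$, the event $\mathcal L=\mathcal L_0$ is determined by the observations not strictly below $\mathcal L_0$. On the event that the true path passes through $v\in\mathcal L_0$, the law of those observations has density $e^{S(v)-S_n}$ with respect to $Q$. It follows that $q_n=\mathbb E_QW$. It also follows that, given $D_n$, $\mathcal L$ and those observations, we are in the setting of Lemma 4.1 with
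$$\pi(v)=e^{S(v)-S_n}/W\le e^{-h_n}/W .$$

Apply that lemma and then Jensen's inequality:
$$\begin{aligned}P(D_n,\ \hat B_i\ne B_i\mid\mathcal F_n)&\ge\mathbb E_Q\Big[\tfrac12W-K(m_ne^{-h_n})^\alpha W^{1-\alpha}\Big]\\&\ge q_n\Big(\tfrac12-K\big(m_ne^{-h_n}/q_n\big)^\alpha\Big).\end{aligned}$$
Since $s+\gamma=1$, (11) gives $m_ne^{-h_n}/q_n\le\eta/a_0$. Given $\varepsilon>0$, we can therefore choose $\eta$, independently of $\Lambda$, $i$ and $d$, so that
$$P(D_n,\ \hat B_i\ne B_i\mid\mathcal F_n)\ge(\tfrac12-\varepsilon)\,q_n,\qquad 0\le n\le i-\ell_0.\tag{12}$$

### C. Adding up the dips

Extend the walk $S_t$ to negative times with independent increments, and include these in every $\mathcal F_n$. Call $n$ a *record* if $S_n>S_t$ for all $t<n$. The record indicators $I_n$ are stationary and ergodic. Their mean is positive, because the drift is positive.

Let $F$ be the event that $D_n$ occurs for some record $n\in[0,i-\ell_0]$. Let $G_n$ be the event that $n$ is a record and that $D_{n'}$ fails for every record $n'\in[0,n)$. If $n$ is a record, a walk started at any $n'<n$ has left its interval by time $n$. Hence $G_n\in\mathcal F_n$.

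The events $G_n\cap D_n$ partition $F$. By (12),
$$P_e(i,d)\ge(\tfrac12-\varepsilon)\sum_nP(G_n)q_n=(\tfrac12-\varepsilon)P(F).\tag{13}$$
Outside $F$, the event $G_n$ occurs at every record $n$ in the range. So (11) gives
$$P(F)\ge\mathbb E[\Xi;F^c],\qquad\Xi=\sum_{\ell=\ell_0}^{i}g(\ell)I_{i-\ell}.\tag{14}$$

*The case $r<c\le2r$.* Here $\rho\le1$, so $g$ is decreasing with a divergent sum. The law of $(I_{i-\ell})_\ell$ does not depend on $i$. The ergodic theorem and summation by parts show that $\Xi\to\infty$ in probability as $i\to\infty$. By (14), $P(F^c)\le P(\Xi<x)+1/x$ for every $x>0$. Thus $P(F)\to1$, and $\varepsilon$ in (13) is arbitrary.

*The case $c\le r$.* This reduces to the previous case. A correlator receiver with a stronger signal can simulate a weaker signal by scaling and adding its own noise. A weak array can be given silent extra antennas, each with $c_j=r/2$, until $r<c\le2r$.

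*The case $c>2r$.* Take $\varepsilon=\frac14$, $d\ge\ell_0$ and $i\ge2d$. The condition $d\ge\ell_0$ holds once $d\ge K\ln(2\Lambda)$. Let $\Xi'$ be the part of $\Xi$ with $d\le\ell<2d$. Each of its terms is at most $1/d$, so $\Xi'\le1$. By (14),
$$2P(F)\ge\mathbb E\,\Xi'\ge K^{-1}d\,(\Lambda d)^{-\rho}.$$

Together with (13), this proves the converse.

**Theorem 4.1.** *Consider any correlator receiver or any weak array, with any budget $\Lambda$.*

*(a) If $c\le2\ln2$, then $\liminf_{i\to\infty}P_e(i,d)\ge\frac12$ for every fixed $d$.*

*(b) If $c>2\ln2$, then $P_e(i,d)\ge K^{-1}\Lambda^{-\rho}d^{1-\rho}$ whenever $d\ge K\ln(2\Lambda)$ and $i\ge2d$.*

A blind guess attains $\frac12$, so (2) and (3) follow.

## V. Interpretations and extensions

### A. Antennas that can decode alone

If some $c_j$ exceeds $r$, exponential reliability is available with no cooperation. One might hope that fast links would then recover the coherent exponent $E(c)$. At high rates, the best they can do is to let the antennas decode separately and vote.

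**Theorem 5.1.** *For any array and any $\Lambda$,*
$$\limsup_{d\to\infty}-\tfrac1d\ln P^*(\Lambda,d)\le\sum_j\big(\sqrt{c_j}-\sqrt r\big)_+^2 .$$
*For every $\varepsilon>0$ there is a finite $\Lambda$ with*
$$\liminf_{d\to\infty}-\tfrac1d\ln P^*(\Lambda,d)\ge\sum_jE(c_j)-\varepsilon .$$
*The two sums agree if $c_j\le4\ln2$ for all $j$.*

*Proof.* For the first bound we attenuate the channel, as in the converse of [1]. Fix $\delta\in(0,r)$, let $c_j'=\min(c_j,r-\delta)$, and take $i>\ell$. Define a law $P'$ under which the signal is absent in slots $i-\ell,\ldots,i-1$ and has strengths $c_j'$ in slots $i,\ldots,i+d$.

Under $P'$, given $B_1^{i-1-\ell}$ and the observations before slot $i$, the true node at depth $i-1$ is uniform on $2^\ell$ candidates. Apply Lemma 4.1 with strengths $c_j'$ and $m=\Lambda(d+1)+1$. It gives $P'(\hat B_i\ne B_i)\ge\frac14$ for some $\ell=O(\log d)$.

Under $P'$, the variable $\ln(dP'/dP)$ has law $\mathcal N(D,2D)$, where
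$$D=c\ell+(d+1)\sum_j\Big(\sqrt{c_j}-\sqrt{c_j'}\Big)^2 .$$
By Chebyshev's inequality, $P(\hat B_i\ne B_i)\ge\frac18e^{-D-4\sqrt D}$. Let $d\to\infty$ and then $\delta\to0$.

For the second bound, let $O_j$ be the posterior odds against the true value of $B_i$, computed by antenna $j$ alone after slot $i+d$. By the symmetry of the tree, the law of $O_j$ given $B$ does not depend on $B$. Hence the $O_j$ are independent. If $p_0,p_1$ are the posterior probabilities of the bit, then
$$\mathbb EO_j^z=\mathbb E\big[p_0^{1-z}p_1^z+p_0^zp_1^{1-z}\big].$$
This equals one at $z=1$ and is smallest at $z=\frac12$.

Now use Gallager's bounding method [16], with $L_j$ the likelihood ratio of a path to depth $i+d$. For $0<x\le1$,
$$O_j^{x/(1+x)}\le\sum_{t<i}\Bigg(\sum_{w:\,t(w)=t}\Big(\frac{L_j(w)}{L_j(B)}\Big)^{1/(1+x)}\Bigg)^x .$$
By semi-orthogonality and Jensen's inequality, the $t$-th term has mean at most
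$$\exp\Big[-(i+d-t)\Big(\frac{c_jx}{1+x}-xr\Big)\Big].$$
For $c_j>r$, optimize over $x$ and sum over $t$ to obtain $\mathbb EO_j^{1/2}\le Ke^{-dE(c_j)}$. For $c_j\le r$ this bound is trivial.

In round $i+d$, each antenna broadcasts its log-odds for $B_i$, clipped to $[-Ad,Ad]$ and rounded to a multiple of $\delta d$. The number of bits needed depends on $A/\delta$ but not on $d$. The decision is the sign of the sum.

An error requires the clipped values of the $\ln O_j$ to sum to at least $-k\delta d$. If none is clipped from below, then $\sum_j\ln O_j\ge-k\delta d$. If one is, then another satisfies $\ln O_j\ge(A-k\delta)d/k$. By Markov's inequality,
$$P_e(i,d)\le Ke^{k\delta d/2-d\sum_jE(c_j)}+ke^{-(A-k\delta)d/k}.$$
Take $\delta$ small and $A$ large. ∎

For example, two antennas with $c_1=c_2=2\ln2$ have coherent exponent $\ln2$. Over finite links, the supremum of their exponents is $2(\sqrt2-1)^2\ln2\approx0.34\ln2$.

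### B. Array gain

Take $k$ identical antennas, and leave aside the single point $c_1=\ln2$. Theorems 3.1, 4.1 and 5.1 show that $P^*(\Lambda,d)\to0$ as $d\to\infty$ for some finite $\Lambda$ exactly when
$$c_1>\min(1,\,2/k)\,\ln2 .$$
Coherent combining would lower the threshold by a factor of $k$. Over finite links a second antenna does not lower it at all, and $k\ge3$ antennas lower it by a factor of $k/2$.

### C. Feedback and other codes

The tentative decision feedback of [1] permutes the sub-slots according to past decisions. Suppose the decisions are known throughout the receiver, which for an array means that they are determined by the broadcasts. Undoing the permutation then restores (1), so all the theorems apply. That form of feedback can make high frequencies rare at the transmitter, but it leaves (2) and (3) unchanged.

The theorems concern the semi-orthogonal code. A code with a fixed number of dimensions per slot can be read in full by finitely many correlators, and such codes approach $C_\infty$ as that number grows. The factor of two is therefore a cost of this code, in which rival prefixes never share a dimension again.

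## VI. Conclusions and open problems

With finitely many correlations per slot, or with finite links between antennas that are each below the Shannon limit, the semi-orthogonal code is usable exactly below the cutoff rate $C_\infty/2$. In that range, for large budgets and delays, the stack algorithm is optimal to within a constant factor in error probability. This holds against receivers that may use arbitrary templates or arbitrary local processing.

Three questions remain. The first is the behavior of an array whose best antenna is exactly at the Shannon limit, where the moment bound in Lemma 4.1 fails. The second is the gap in Theorem 5.1 when some $c_j>4\ln2$. The third is whether an anytime code can attain the exponent $E(c)$ exactly under ML decoding and still give an exponentially small error probability to a receiver with a finite budget.
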